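\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[textwidth=16cm, textheight=24cm, marginratio=1:1]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\aQ}{\widetilde{Q}}
\newcommand{\aSR}{\widetilde{SR}}
\newcommand{\un}[1]{\langle #1 \rangle}

\title{Sharp Irreversibility Bounds for Modules\\ and Tensors of Minimal Border Rank}
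\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The irreversibility barrier for matrix multiplication rests on upper bounds for the asymptotic subrank. We show, over any algebraically closed field, that a concise $n\times n\times n$ tensor of minimal border rank with no diagonal direct summand has asymptotic subrank at most $\gamma n$, where $\gamma=3\cdot 2^{-5/3}=0.9449\ldots$ The same holds for the structure tensor of a module of degree $n$ with no point of length one. The bound is attained for every even $n$. This removes the assumptions of bounded size and of genericity from results of Bl\"aser--Lysikov and Wojtala. The method also shows that for every non-trivial finite group $G$ a multiplicative matching in $G^N$ has size at most $(0.9725\,|G|)^N$. In Sawin's earlier bound the constant depends on $G$.
\end{abstract}

\section{Introduction}
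\label{section-introduction}

A standard way to bound the matrix multiplication exponent $\omega$ is to choose a starting tensor $t$ of small border rank and to restrict its powers to matrix multiplication. The best known starting tensor, that of Coppersmith and Winograd \cite{CW}, has minimal border rank. Christandl, Vrana and Zuiddam \cite{CVZ} showed that a bound obtained in this way is at least twice the \emph{irreversibility}
\[ i(t)=\log\widetilde{R}(t)\,/\log\aQ(t), \]
where $\widetilde R$ is the asymptotic rank and $\aQ$ is the asymptotic subrank. For a tensor of minimal border rank the numerator is known, so the problem is to find how large $\aQ(t)$ can be. The asymptotic subrank also controls cap sets and their analogues in other groups \cite{EG,Tao,BCC}.

Bl\"aser and Lysikov \cite{BL} proved that the irreversibility of non-semisimple complex algebras of bounded dimension is bounded away from one. Wojtala \cite{Woj} proved the same for non-semisimple modules of bounded degree over polynomial rings, and deduced it for non-diagonal $1_{V_1}$-generic tensors of minimal border rank and bounded size. These papers leave two cases open. The first is that of unbounded size. Their estimates depend on the dimensions of the powers of the radical, and no estimate independent of the size is derived from them. The second is that of tensors which are not generic in any coordinate \cite[Question 3]{Woj}. Such tensors of minimal border rank exist already in size five \cite{JLP}.

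Our main result covers both cases with the optimal constant. We write $\aSR$ for the asymptotic slice rank and put
\[ \gamma=3\cdot 2^{-5/3}=0.9449\ldots \]

\begin{theorem}
\label{thm-main}
Let $\K$ be an algebraically closed field and let $t\in\K^n\otimes\K^n\otimes\K^n$. Suppose that either
\begin{itemize}
\item[(a)] $t$ is concise of border rank $n$, and $u$ is the size of its largest diagonal direct summand, or
\item[(b)] $t$ is the structure tensor of a $\K[x_1,\ldots,x_{n-1}]$-module of degree $n$, and $u$ is the number of points at which the module has length one.
\end{itemize}
Then
\[ \aQ(t)\leq\aSR(t)\leq u+\gamma(n-u). \]
In both cases the bound is attained by some $t$ whenever $n-u$ is even.
\end{theorem}

Thus the non-diagonal part always loses more than $5.5\%$ of its dimension, however large it is. For $u=0$ and $n\geq 2$ we obtain
\[ i(t)\geq\frac{\log n}{\log(\gamma n)}\geq 1+\frac{0.056}{\ln n}. \]
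So irreversibility $1+\eta$ requires a size exponential in $1/\eta$. The proof also answers \cite[Question 3]{Woj} in the negative, see Remark \ref{remark-unstable}.

Theorem \ref{thm-main} has a consequence for arbitrary tensors. Passing from the subrank $Q$ to the asymptotic subrank can shrink the distance to the border rank $\underline R$ only by a bounded factor.

\begin{corollary}
\label{corollary-main}
Every tensor $t$ of order three over an algebraically closed field satisfies
\[ \underline R(t)-Q(t)\leq 22\,\bigl(\underline R(t)-\aSR(t)\bigr)\leq 22\,\bigl(\underline R(t)-\aQ(t)\bigr). \]
\end{corollary}

The same method applies to group algebras. A \emph{multiplicative matching} of size $m$ in a group is a list of $m$ triples $(a_i,b_i,c_i)$ such that $a_ib_jc_k=1$ exactly when $i=j=k$. Sawin \cite[Theorem 1.5]{Sawin} proved that matchings in powers $G^N$ of a non-trivial finite group have size at most $(\delta_G|G|)^N$ for some $\delta_G<1$. For a non-abelian simple group his general constant is $1-(2-2\gamma)/|G|$, which tends to one \cite[Theorem 2.12]{Sawin}. He obtained a uniform constant for the groups $PSL_2(\mathbb F_p)$ and proposed extending it to further families of simple groups. We obtain one for all finite groups, without the classification of finite simple groups.

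\begin{theorem}
\label{thm-groups}
Let $\delta=(1+\gamma)/2=0.9724\ldots$ and let $G$ be a non-trivial finite group. Every multiplicative matching in $G^N$ has size at most $(\delta|G|)^N$. If $G$ has a normal subgroup $H^\ell$ with $H$ non-abelian and simple, then every multiplicative matching in $G$ has size at most $\delta^\ell|G|$.
\end{theorem}

In the first statement $\delta$ cannot be replaced by a number below $\gamma$, as the case $G=\mathbb Z/2$ shows \cite{KSS}.

The state of the exponent itself has changed recently. The bound $\omega\leq 9/4$ of \cite{OpenAI} uses polynomial multiplication tensors of unbounded size, see \cite{ABZ}. A later preprint announcing $\omega=9/4$ is cited in \cite{Anand}. Over a field where that equality holds, it supersedes barriers to proving $\omega=2$, including the one that follows from Theorem \ref{thm-main}. The three results above concern subrank and slice rank, and do not depend on the value of $\omega$.

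The proofs replace the radical filtration by a filtration with only three steps. We show that, apart from their diagonal part, the tensors in question have the triangular block shape of the Coppersmith--Winograd tensor, with vanishing blocks that are on average at least as large. For a tensor of minimal border rank we write it as the reduction of three lattices and cut each lattice halfway to its conductor. For a module we show that a commutative algebra of $m\times m$ matrices has two subspaces with zero product and total codimension at most $m$. We then move these subspaces towards each other. For a group we take a maximal square-zero ideal and choose the characteristic by averaging over the primes.

The tensors that we use to attain the bound in Theorem \ref{thm-main} are direct sums of pieces of size at most two. We could not settle the corresponding problem for a single piece.

\begin{question}
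Does $\K[x]/(x^n)$ have the largest asymptotic slice rank among the concise tensors of size $n$ and minimal border rank that are not direct sums?
\end{question}

\section{Definitions}
\label{section-definitions}

Throughout, $\K$ is an algebraically closed field. We regard a tensor as a trilinear form $t\colon V_1\times V_2\times V_3\to\K$ on finite-dimensional spaces. It has \emph{size} $n$ if all three spaces have dimension $n$. A \emph{restriction} of $t$ is its pullback along three linear maps $V_k'\to V_k$. The tensor is \emph{concise} if its three flattenings, such as $V_1\to V_2^*\otimes V_3^*$, are injective.

The diagonal tensor of size $r$ is $\un r=\sum_{j=1}^r x_jy_jz_j$. The subrank $Q(t)$ is the largest $r$ such that $\un r$ is a restriction of $t$. The border rank $\underline R(t)$ is the least $r$ such that $t$ lies in the Zariski closure of the set of restrictions of $\un r$. A concise tensor of size $n$ has \emph{minimal border rank} if $\underline R(t)=n$.

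A slice is the product of a linear form in one argument and a bilinear form in the other two. The slice rank $SR(t)$ is the least number of slices with sum $t$. We put
\[ \aQ(t)=\sup_N Q(t^{\otimes N})^{1/N},\qquad \aSR(t)=\limsup_N SR(t^{\otimes N})^{1/N}. \]
Neither quantity increases under restriction. We have $SR(\un r)=r$ by \cite{Tao}, so $Q\leq\aQ\leq\aSR$. Moreover $\aSR(t)$ is at most the rank of any flattening of $t$.

Let $S=\K[x_1,\ldots,x_{n-1}]$ and let $S_{\leq1}$ be the space of polynomials of degree at most one. Let $M$ be an $S$-module of degree $n$, which means $\dim_\K M=n$. Following \cite{Woj}, its \emph{structure tensor} is
\[ \sigma_M\colon S_{\leq1}\times M\times M^*\to\K,\qquad \sigma_M(a,v,f)=f(av). \]
The module is the direct sum of its localizations $M_{\mathfrak p}$ at maximal ideals. Its \emph{length at the point} $\mathfrak p$ is $\dim_\K M_{\mathfrak p}$.

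\begin{example}
\label{example-sharp}
Let $W$ be the multiplication tensor of $\K[x]/(x^2)$. It has border rank two, and $\aQ(W)=3\cdot2^{-2/3}=2\gamma$ by \cite[Theorem 6.7]{Str91}. Let $n=u+2m$ and $t=\un u\oplus W^{\oplus m}$. This tensor is concise of minimal border rank. The determinant of $t(a,\cdot,\cdot)$ has exactly $u$ linear factors of multiplicity one, so $t$ has no larger diagonal summand.

It is also the structure tensor of a module with $u$ points of length one. To see this, send $1,x_1,\ldots,x_{n-1}$ to a basis of the algebra $\K^u\times(\K[x]/(x^2))^m$.

The asymptotic subrank is a minimum of functions that are additive on direct sums \cite[Theorem 3.8]{Str88}. Hence $\aQ(t)\geq u+2\gamma m=u+\gamma(n-u)$.
\end{example}

A \emph{filtration} of a space $V$ is given by a basis and a real \emph{weight} $s(e)$ for each basis vector $e$. We write $F^cV$ for the span of the basis vectors of weight at least $c$. Filtrations of $V_1,V_2,V_3$ have \emph{level} $d$ for $t$ if
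\[ t(F^aV_1,F^bV_2,F^cV_3)=0\quad\text{whenever } a+b+c>d. \]
In that case the \emph{mass} of $V_k$ is $z(V_k)=\sum_e 2^{d/3-s(e)}$, where $e$ runs over the basis.

A \emph{CW-filtration} of $t$ consists of subspaces $I_k\subseteq J_k\subseteq V_k$, $k=1,2,3$, such that $t(v_1,v_2,v_3)=0$ in each of the following cases:
\begin{itemize}
\item $v_k\in I_k$ and $v_l\in J_l$ for some $k\neq l$,
\item $v_k\in J_k$ for all $k$.
\end{itemize}
Equivalently, the weights $1$ on $I_k$, $\frac12$ on $J_k/I_k$ and $0$ on $V_k/J_k$ give filtrations of level one. The \emph{codimension} of the CW-filtration is $\sum_k(\codim I_k+\codim J_k)$. A direct sum of CW-filtrations is a CW-filtration, and the codimensions add up.

Put $\kappa=2^{-2/3}$, so that $\gamma=\frac32\kappa$. The weights $0,\frac12,1$ contribute $2\kappa,\sqrt2\kappa,\kappa$ to the mass. Since $\sqrt2\leq\frac32$, a CW-filtration satisfies
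\begin{equation}
\label{eq-mass}
z(V_k)\leq\kappa\dim V_k+\tfrac\kappa2(\codim I_k+\codim J_k).
\end{equation}

\begin{example}
The Coppersmith--Winograd tensor of size $n$ is $\varphi(abc)$ on a Gorenstein algebra with Hilbert function $(1,n-2,1)$, where $\varphi$ is non-zero on the socle. Taking the socle for $I_k$ and the maximal ideal for $J_k$ gives a CW-filtration of codimension $3n$.

In general the powers of the radical are a poor choice. Take the product of $2^{L-j}$ copies of $x\K[x]/(x^{2^j})$ for each $j=1,\ldots,L$, and adjoin a unit. The resulting local algebra $A$ has dimension $n=(L-1)2^L+2$. If its radical filtration is scaled to have weights in $[0,1]$, the mean weight is $O(1/L)$. On the other hand, the monomials $x^i$ with $i\geq2^{j-1}$ span an ideal $I$ with $I^2=0$ and $\dim I\geq n/2$. The pairs $(I,I)$, $(I,I)$, $(I^\perp,I^\perp)$ form a CW-filtration of the multiplication tensor of $A$, of codimension at most $3n$.
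\end{example}

\section{Sharp Irreversibility Bounds}
\label{section-main-part}

Let $\OO=\K[[\eps]]$ and $\LL=\K((\eps))$, and let $D(x,y,z)=\sum_j x_jy_jz_j$ on $\LL^r$. A \emph{lattice triple} consists of three free $\OO$-submodules $L_1,L_2,L_3\subseteq\LL^r$ of rank $r$ with $D(L_1,L_2,L_3)\subseteq\OO$. Its \emph{reduction} is the tensor induced by $D$ on the spaces $L_k/\eps L_k$. By the algebraic description of degeneration \cite[Theorem 20.24]{BCS}, a tensor of size $r$ has border rank at most $r$ exactly when it is isomorphic to such a reduction.

Put
\[ L_1'=\{v\in\LL^r\mid D(v,L_2,L_3)\subseteq\OO\}\supseteq L_1, \]
and define $L_2'$ and $L_3'$ in the same way. We call the triple \emph{maximal} if $L_k'=L_k$ for all $k$. The next lemma is a lattice form of an observation of Buczy\'nski, developed in \cite{JJ}. We include the short proof.

\begin{lemma}
\label{lemma-maximal}
A lattice triple is maximal if and only if its reduction is concise. Every lattice triple is contained in a maximal one.
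\end{lemma}
\begin{proof}
Let $v\in L_1'\setminus L_1$ and take the least $c\geq1$ with $\eps^cv\in L_1$. Then $\eps^cv$ reduces to a non-zero vector in the kernel of the first flattening. Conversely, if $x\in L_1$ reduces to such a vector, then $\eps^{-1}x\in L_1'\setminus L_1$. The other two coordinates are treated in the same way.

The coordinatewise products of elements of $L_2$ and $L_3$ span a lattice, and $L_1'$ is its dual. So we may replace $L_1$ by $L_1'$, and then do the same successively for $L_2$ and $L_3$. A later step can only shrink $L_1'$, while $L_1\subseteq L_1'$ remains true. Hence the equality $L_1=L_1'$ is kept, and so is $L_2=L_2'$.
\end{proof}

With this lemma we deduce the corollary from the main theorem.

\begin{proof}[Proof of Corollary \ref{corollary-main}]
Let $r=\underline R(t)$ and $d=r-\aSR(t)$. The flattenings of $t$ have rank at most $r$, so after removing or adding zero slices we may assume that $t$ has size $r$. By Lemma \ref{lemma-maximal}, $t$ is a restriction of a concise tensor $t'$ of size $r$ and minimal border rank. Let $\un u$ be the largest diagonal summand of $t'$. Theorem \ref{thm-main} gives
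\[ r-d\leq\aSR(t')\leq r-(1-\gamma)(r-u), \]
so $u\geq r-19d$.

The image of each of the three restriction maps has dimension at least the corresponding flattening rank of $t$, which is at least $r-d$. Thus $t$ has the same subrank as the restriction of $t'$ to three subspaces of codimension at most $d$.

Passing to a hyperplane in one coordinate lowers the subrank by at most one. Indeed, a hyperplane of $\K^q$ projects isomorphically onto some $q-1$ coordinates, and in the other two arguments of $\un q$ we can set the remaining coordinate to zero. Therefore $Q(t)\geq u-3d\geq r-22d$. The second inequality of the corollary follows from $\aQ\leq\aSR$.
\end{proof}

Theorem \ref{thm-main} will follow from a structure theorem.

\begin{theorem}
\label{thm-structure}
\leavevmode
\begin{itemize}
\item[(a)] A concise tensor of size $n$ and minimal border rank is isomorphic to $\un{n-m}\oplus t'$ for some $m\geq0$, where $t'$ has size $m$ and has a CW-filtration of codimension at most $3m$.
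\item[(b)] Let $M$ be a space of dimension $m\geq2$ and let $A\subseteq\End(M)$ be a commutative local subalgebra containing the identity. Then the tensor $f(av)$ on $A\times M\times M^*$ has a CW-filtration of codimension at most $3m$.
\end{itemize}
\end{theorem}

The proof is given after three lemmas. The first one serves part (a).

\begin{lemma}
\label{lemma-duality}
Let $\Lambda,L_1,L_2$ be lattices in $\LL^m$. Let $B$ be a bilinear form on $\LL^m$ which restricts to a perfect pairing $\Lambda\times\Lambda\to\OO$ and satisfies $B(L_1,L_2)\subseteq\OO$. Let $I$ be the image of $L_1\cap\eps\Lambda$ in $L_1/\eps L_1$, and let $J$ be the image of $L_2\cap\Lambda$ in $L_2/\eps L_2$. Then $\dim I+\dim J\geq m$.
\end{lemma}
\begin{proof}
By the elementary divisor theorem there are a basis $e_1,\ldots,e_m$ of $\Lambda$ and integers $d_i$ such that the vectors $\eps^{d_i}e_i$ form a basis of $L_1$. Those with $d_i\geq1$ lie in $\eps\Lambda$, so $\dim I\geq\#\{i\mid d_i\geq1\}$.

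Let $f_1,\ldots,f_m$ be the dual basis of $\Lambda$, and let $E$ be the $\LL$-span of the $f_i$ with $d_i\leq0$. If $\sum c_if_i\in L_2$, then $\eps^{d_i}c_i\in\OO$ for all $i$. Hence $L_2\cap E\subseteq\Lambda$. The quotient $L_2/(L_2\cap E)$ is torsion-free, so $L_2\cap E$ is a direct summand of $L_2$ of rank $\dim_\LL E$. Thus $\dim J\geq\#\{i\mid d_i\leq0\}$.
\end{proof}

In part (b) the dimension of $A$ may be of order $m^2$, while the codimensions have to be linear in $m$. The next lemma provides such a bound. The subspaces $X_c$ in its proof come from the Harder--Narasimhan filtration of a representation of a Kronecker quiver. That filtration is applied to tensors in a different way in \cite{ALP}. A product of subspaces always means the span of the products of their elements.

\begin{lemma}
\label{lemma-commuting}
Let $A\subseteq\End(M)$ be a linear space of commuting operators. There are subspaces $X,Y\subseteq A$ with $XY=0$ and $\codim X+\codim Y\leq\dim M$.
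\end{lemma}
\begin{proof}
For real $c\geq0$ put
\[ h(c)=\min_{X\subseteq A}\,(c\codim X+\dim XM), \]
and let $X_c$ be a subspace attaining the minimum. For every subspace $X'\subseteq X_c$, minimality gives
\begin{equation}
\label{eq-slope}
\dim(X_cM/X'M)\leq c\dim(X_c/X').
\end{equation}

We claim that $X_cX_{c'}=0$ whenever $cc'<1$. Write $X=X_c$ and $Y=X_{c'}$. Fix $f\in M^*$ and let
\[ X'=\{x\in X\mid f(xYM)=0\},\qquad Y'=\{y\in Y\mid f(yXM)=0\}. \]
For $x\in X$ the functional $v\mapsto f(xv)$ on $YM$ vanishes on $Y'M$, because $f(xY'M)=f(Y'xM)=0$. It is the zero functional exactly when $x\in X'$. So $X/X'$ embeds in the dual of $YM/Y'M$, and \eqref{eq-slope} gives
\[ \dim X/X'\leq c'\dim Y/Y'. \]
By symmetry $\dim Y/Y'\leq c\dim X/X'$. As $cc'<1$, we get $X'=X$, that is, $f(XYM)=0$. This holds for all $f$, which proves the claim.

The function $h$ is a minimum of finitely many affine functions. Outside a finite set it is differentiable, with $h'(c)=\codim X_c$. Also $h(0)=0$, and taking $X=A$ shows $h(2)\leq\dim M$. Therefore
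\[ \int_0^1(\codim X_c+\codim X_{2-c})\,dc=h(2)\leq\dim M. \]
So the integrand is at most $\dim M$ for some $c\in(0,1)$. Since $c(2-c)<1$, the subspaces $X_c$ and $X_{2-c}$ have zero product.
\end{proof}

We now improve such a pair without changing its total codimension. The extremal choice below is modelled on the measuring argument of Chermak and Delgado \cite{CD} and on replacement arguments in finite group theory.

\begin{lemma}
\label{lemma-replacement}
Let $A$ be a finite-dimensional commutative local algebra with maximal ideal $\mathfrak m\neq0$, and let $X,Y\subseteq A$ be subspaces with $XY=0$. There are ideals $I\subseteq J$ such that
\[ IJ=0,\qquad J^2\subseteq I,\qquad \dim I+\dim J\geq\dim X+\dim Y. \]
\end{lemma}
\begin{proof}
Consider all pairs of subspaces $I\subseteq J$ with $IJ=0$. One of them is $(X\cap Y,X+Y)$. Choose a pair with $\dim I+\dim J$ as large as possible and, subject to this, with $\dim I$ as large as possible. The required inequality then holds. Since $(AI,AJ)$ is also such a pair, $I$ and $J$ are ideals.

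Suppose that $xJ\not\subseteq I$ for some $x\in\mathfrak m$. The element $x$ is nilpotent. After replacing it by its highest power with this property, we also have $x^2J\subseteq I$. Put
\[ I'=I+xJ,\qquad J'=\{y\in J\mid xy\in I\}. \]
Then $I'\subseteq J'$ and $I'J'\subseteq IJ+J(xJ')=0$. Multiplication by $x$ induces an isomorphism $J/J'\to I'/I$, so $\dim I'+\dim J'=\dim I+\dim J$. But $I'$ is larger than $I$, which contradicts our choice.

Hence $\mathfrak mJ\subseteq I$. If $J=A$, then $I=IJ=0$ and so $\mathfrak m=0$, which we excluded. Thus $J\subseteq\mathfrak m$ and $J^2\subseteq I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-structure}]
(a) Write the tensor as the reduction of a lattice triple in $\LL^n$. After substituting $\eps^2$ for $\eps$ in bases of the lattices, we may assume that these bases have entries in $\K((\eps^2))$. The reduction is unchanged, so the triple is maximal by Lemma \ref{lemma-maximal}.

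In each of the three copies of $\LL^n$ we rescale the coordinates by even powers of $\eps$, so that $L_k$ projects onto $\OO$ in every coordinate. In the new coordinates
\[ L_k\subseteq\OO^n,\qquad D(x,y,z)=\sum_{j=1}^n\eps^{-2b_j}x_jy_jz_j \]
for some integers $b_j$. Let $e_j$ be the $j$-th coordinate vector. We have $D(\eps^{2b_j}e_j,y,z)=y_jz_j\in\OO$ for $y\in L_2$ and $z\in L_3$. By maximality $\eps^{2b_j}e_j$ lies in $L_1$, and likewise in $L_2$ and $L_3$. In particular $b_j\geq0$.

If $b_j=0$, then $L_k=\OO e_j\oplus(L_k\cap\{x_j=0\})$ for all $k$, so this coordinate splits off a summand $\un1$ of the reduction. We remove all such coordinates and keep the notation for what remains. We now have lattices $L_k\subseteq\OO^m$ that project onto $\OO$ in every coordinate, and $b_j\geq1$ for all $j$. Let $t'$ be their reduction.

Put $\Lambda=\bigoplus_j\eps^{b_j}\OO e_j$. Let $I_k$ and $J_k$ be the images of $L_k\cap\eps\Lambda$ and $L_k\cap\Lambda$ in $L_k/\eps L_k$. The form $D$ is symmetric and satisfies
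\[ D(\eps\Lambda,\Lambda,\OO^m)\subseteq\eps\OO,\qquad D(\Lambda,\Lambda,\Lambda)\subseteq\eps\OO, \]
where the second inclusion uses $b_j\geq1$. So these subspaces form a CW-filtration of $t'$.

The image of $L_3$ in $\K^m$ lies in no coordinate hyperplane. Since $\K$ is infinite, some $z\in L_3$ has all its coordinates invertible in $\OO$. The form $B=D(\cdot,\cdot,z)$ is then a perfect pairing on $\Lambda$, and $B(L_1,L_2)\subseteq\OO$. Lemma \ref{lemma-duality} gives $\codim I_1+\codim J_2\leq m$. The same holds for $(I_2,J_3)$ and for $(I_3,J_1)$. Adding the three inequalities proves (a).

(b) There are ideals $I\subseteq J$ of $A$ with
\[ IJ=0,\qquad J^2\subseteq I,\qquad\codim I+\codim J\leq m. \]
If $A\neq\K$, this follows from Lemmas \ref{lemma-commuting} and \ref{lemma-replacement}. If $A=\K$, we take $I=J=0$ and use $m\geq2$. Consider the chains
\[ I\subseteq J\subseteq A,\qquad IM\subseteq JM\subseteq M,\qquad (JM)^\perp\subseteq(IM)^\perp\subseteq M^*, \]
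each with the weights $1,\frac12,0$. The two relations between $I$ and $J$ give $F^aA\cdot F^bM\subseteq F^{a+b}M$. Moreover $F^cM^*$ annihilates $F^{a+b}M$ when $a+b+c>1$. So the chains form a CW-filtration. The first chain contributes at most $m$ to its codimension, and the other two together contribute exactly $2m$.
\end{proof}

It remains to turn filtrations into bounds. The following estimate is the standard counting step of the slice rank method, compare \cite{EG,BCC,BL}.

\begin{lemma}
\label{lemma-slice}
Suppose that $t$ has filtrations of level $d$ with masses $z_1,z_2,z_3$. Then
\[ \aSR(t)\leq(z_1z_2z_3)^{1/3}\leq\tfrac13(z_1+z_2+z_3). \]
\end{lemma}
\begin{proof}
We may assume $t\neq0$. For a basis vector $e$ put $y(e)=2^{d/3-s(e)}$, and extend $y$ multiplicatively to the product basis of $V_k^{\otimes N}$. The sum of $y$ over that basis is $z_k^N$. If $t^{\otimes N}(e_1,e_2,e_3)\neq0$ for basis vectors $e_k$, then $y(e_1)y(e_2)y(e_3)\geq1$.

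Let $Z=(z_1z_2z_3)^{1/3}$. The three numbers $(z_k/Z)^N$ have product one. So in every such triple some $e_k$ satisfies $y(e_k)\geq(z_k/Z)^N$. For each $k$ at most $Z^N$ basis vectors do so. Grouping the terms of $t^{\otimes N}$ by these vectors gives $SR(t^{\otimes N})\leq3Z^N$.
\end{proof}

\begin{proposition}
\label{proposition-bound}
Let $t$ be a tensor of size $n$. Suppose that $t$ is a restriction of $\un u\oplus t'$, where $t'$ is a tensor of any format with a CW-filtration of codimension at most $3(n-u)$. Then $\aSR(t)\leq u+\gamma(n-u)$.
\end{proposition}
\begin{proof}
Give the basis vectors of $\un u$ weight $\frac13$. Together with the CW-filtration this defines filtrations of level one on the spaces $U_k$ of $\un u\oplus t'$. Call
\[ z(U)-\kappa\dim U=\sum_e\bigl(2^{1/3-s(e)}-\kappa\bigr) \]
the \emph{excess} of a filtered space $U$. Vectors of weight one contribute zero to it, and vectors of smaller weight contribute a positive amount. By \eqref{eq-mass} the total excess of $U_1,U_2,U_3$ is at most $3(1-\kappa)u+\frac32\kappa(n-u)$.

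Let $\varphi_k\colon V_k\to U_k$ be the restriction maps. Put $F^cV_k=\varphi_k^{-1}(F^cU_k)$ for $c\leq1$ and $F^cV_k=0$ for $c>1$. These filtrations have level one for $t$. For $c<1$ the graded piece of weight $c$ of $V_k$ embeds in that of $U_k$. So the excess of $V_k$ is at most the excess of $U_k$, and
\[ \tfrac13\sum_k z(V_k)\leq\kappa n+(1-\kappa)u+\tfrac\kappa2(n-u)=u+\gamma(n-u). \]
Lemma \ref{lemma-slice} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
In case (a), Theorem \ref{thm-structure}(a) and Proposition \ref{proposition-bound} give the bound with $n-m$ in place of $u$. We have $n-m\leq u$, and the bound increases with $u$.

In case (b), let $A_{\mathfrak p}$ be the image of $S$ in $\End(M_{\mathfrak p})$ for each $\mathfrak p$ with $M_{\mathfrak p}\neq0$. It is a commutative local algebra. Let $t_{\mathfrak p}$ be the tensor $f(av)$ on $A_{\mathfrak p}\times M_{\mathfrak p}\times M_{\mathfrak p}^*$. The map $S_{\leq1}\to\bigoplus A_{\mathfrak p}$ exhibits $\sigma_M$ as a restriction of $\bigoplus t_{\mathfrak p}$. The points of length one contribute $\un u$ to this sum. By Theorem \ref{thm-structure}(b), the sum of the other $t_{\mathfrak p}$ has a CW-filtration of codimension at most $3(n-u)$. So Proposition \ref{proposition-bound} applies again.

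The bound is attained by the tensors of Example \ref{example-sharp}.
\end{proof}

\begin{remark}
\label{remark-unstable}
Let $t\not\simeq\un n$ be concise of minimal border rank, so that $m>0$ in Theorem \ref{thm-structure}(a). Give the diagonal summand weight $\frac13$, and let $\bar s_k$ be the mean weight of $V_k$. Then $\bar s_1+\bar s_2+\bar s_3\geq1+\frac m{2n}$. Multiply each basis vector $e$ of $V_k$ by $\eps^{6n(\bar s_k-s(e))}$. This map has determinant one, and it multiplies each non-zero coefficient of $t$ by a positive power of $\eps$. So $t$ is unstable, and the tensors asked for in \cite[Question 3]{Woj} do not exist.
\end{remark}

\section{Positive characteristic}
\label{section-groups}

In this section we prove Theorem \ref{thm-groups}. Let $G$ be a finite group and let $\K$ have characteristic $p>0$. For $x\in\K[G]$ let $\tau(x)$ be the coefficient of the identity element, and put $t_G(x,y,z)=\tau(xyz)$. A multiplicative matching of size $m$ in $G$ exhibits $\un m$ as a restriction of $t_G$, and $t_{G^N}=t_G^{\otimes N}$. Hence matchings in $G^N$ have size at most $\aQ(t_G)^N\leq\aSR(t_G)^N$.

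Write $\K[G]=A_0\times A_+$, where $A_0$ is the product of the blocks that are simple algebras. These are the blocks of defect zero, and they play the part of the diagonal summand. They correspond to the irreducible complex characters $\chi$ for which $p$ does not divide $|G|/\chi(1)$, and the block of $\chi$ has dimension $\chi(1)^2$, see \cite[Section 9.6]{Webb}. Therefore
\begin{equation}
\label{eq-blocks}
\dim A_+=\sum_{\chi\,:\;p\text{ divides }|G|/\chi(1)}\chi(1)^2.
\end{equation}

\begin{lemma}
\label{lemma-prime}
If $G$ is non-trivial, then $\dim A_+\geq|G|/2$ for some prime $p$.
\end{lemma}
\begin{proof}
Choose an irreducible character $\chi$ at random with probability $\chi(1)^2/|G|$. By \eqref{eq-blocks}, the probability $P_p$ that $p$ divides $|G|/\chi(1)$ equals $\dim A_+/|G|$ in characteristic $p$. Let $|G|_p$ be the $p$-part of $|G|$. The integer $|G|/\chi(1)$ divides $|G|$ and is at least $\sqrt{|G|}$. So for every $\chi$
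\[ \sum_{p\text{ divides }|G|/\chi(1)}\log|G|_p\geq\tfrac12\log|G|=\tfrac12\sum_p\log|G|_p. \]
Taking expectations gives $\sum_p(P_p-\frac12)\log|G|_p\geq0$. Hence $P_p\geq\frac12$ for some prime $p$ dividing $|G|$.
\end{proof}

Sawin \cite[Theorem 2.12]{Sawin} showed how an invariant square-zero ideal bounds matchings, and for a general group he used an ideal of dimension one. The next proposition shows what a maximal one gives.

\begin{proposition}
\label{proposition-ideals}
There are $\Aut(G)$-invariant two-sided ideals $I\subseteq J$ of $A_+$ such that
\[ IJ=JI=0,\qquad J^2\subseteq I,\qquad\dim I+\dim J=\dim A_+. \]
\end{proposition}
\begin{proof}
The bilinear form $\tau(xy)$ on $A_+$ is symmetric, non-degenerate and $\Aut(G)$-invariant. So the orthogonal complement $X^\perp$ of a two-sided ideal $X$ is both its left and its right annihilator. Let $R$ be the Jacobson radical of $A_+$ and let $Z=R^\perp$.

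We first show that $Z\subseteq R$. Otherwise the image of $Z$ in $A_+/R$ contains a non-zero central idempotent, which lifts to an idempotent $e\in Z$. For $a\in A_+$ we have $ea-ae\in R$, while $eR=Re=0$. Hence $ea=eae=ae$. So $eA_+$ is a non-zero direct factor of $A_+$ with zero radical, contrary to the definition of $A_+$.

It follows that $Z^2=0$. Let $I$ be maximal among the invariant square-zero ideals containing $Z$, and put $J=I^\perp$. Then $J$ is invariant, $I\subseteq J\subseteq R$ and $IJ=JI=0$. The dimensions of $I$ and $J$ add up to $\dim A_+$.

Suppose that $J^2\not\subseteq I$. As $J$ is nilpotent, there is a largest $l\geq2$ with $J^l\not\subseteq I$. Then
\[ (I+J^l)^2=J^{l+1}J^{l-1}\subseteq IJ=0, \]
which contradicts the maximality of $I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-groups}]
Choose $p$ by Lemma \ref{lemma-prime} and $I,J$ by Proposition \ref{proposition-ideals}. Filter $\K[G]$ with the weights $1$ on $I$, $\frac12$ on $J/I$, $0$ on $A_+/J$ and $\frac13$ on $A_0$. This filtration is $\Aut(G)$-invariant. Since $I$ and $J$ are ideals with $IJ=JI=J^3=0$, we have
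\[ F^aF^bF^c=0\quad\text{whenever }a+b+c>1. \]
Used in all three coordinates, it therefore has level one for $t_G$. By \eqref{eq-mass} its mass is at most
\[ \dim A_0+\gamma\dim A_+\leq\tfrac{1+\gamma}2|G|=\delta|G|. \]
Lemma \ref{lemma-slice} gives $\aSR(t_G)\leq\delta|G|$, which proves the first statement.

For the second statement, construct this filtration for $H$, with a prime chosen for $H$. Filter $\K[H^\ell]=\K[H]^{\otimes\ell}$ by adding the weights of the $\ell$ factors. Then $F^aF^bF^c=0$ whenever $a+b+c>\ell$. The $\ell$ copies of $H$ are the minimal normal subgroups of $H^\ell$, so conjugation by $G$ permutes them. As the filtration of $\K[H]$ is $\Aut(H)$-invariant, conjugation by $G$ preserves the filtration of $\K[H^\ell]$.

The products $eg$ form a basis of $\K[G]$, where $e$ runs over the product basis of $\K[H^\ell]$ and $g$ over coset representatives. Give $eg$ the weight of $e$. We have
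\[ (e_1g_1)(e_2g_2)(e_3g_3)=e_1\cdot g_1e_2g_1^{-1}\cdot(g_1g_2)e_3(g_1g_2)^{-1}\cdot g_1g_2g_3, \]
and this is zero if the three weights add up to more than $\ell$. So the filtration has level $\ell$ for $t_G$. Its mass is at most $[G:H^\ell]\,(\delta|H|)^\ell=\delta^\ell|G|$, and Lemma \ref{lemma-slice} ends the proof.
\end{proof}

\begin{remark}
If $G$ has no block of defect zero for some prime, the proof gives the first statement with $\gamma$ in place of $\delta$. We do not know whether $\gamma$ works for every non-trivial finite group.
\end{remark}

\end{document}
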